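# Exact worst-case rates of a three-term projection method for Hölder continuous monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear rate stated by Liu and Du for their three-term derivative-free projection method assumes Lipschitz continuity and the error bound $\rho\operatorname{dist}(x,\Omega)\le\|F(x)\|^2$. These assumptions are incompatible unless $F\equiv0$. We keep the error bound and let the monotone mapping $F$ be $\nu$-Hölder continuous, $0<\nu\le1/2$. The worst-case number of iterations needed to bring the iterate within $\varepsilon$ of the solution set $\Omega$ then has exact order $\varepsilon^{-\max\{2,\,1/\nu-1\}}$. With a line search based on an angle test, the exact order is $\varepsilon^{-(1/(2\nu)-1)}$ for $\nu<1/2$, the square root of the usual Fejér bound, and convergence is linear for $\nu=1/2$. The two results extend to error bounds of order $q\ge3/2$ and $q\ge1$, respectively. The constants in the upper bounds are proportional to $1+\dim\Omega$. The lower bounds use examples, depending on $\varepsilon$, in dimensions two and three.

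**Keywords** Monotone equations, derivative-free projection method, Hölder continuity, higher-order error bound, worst-case complexity

## 1 Introduction

We study the system
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and the solution set $\Omega$ is nonempty. The set $\Omega$ is closed and convex, and $P$ denotes the projection onto it.

Liu and Du [7] solve (1.1) by combining the hyperplane projection of Solodov and Svaiter [13], the three-term direction of Andrei [1], and the line search of Li and Li [6]. Their Theorem 4.1 states R-linear convergence when $F$ is Lipschitz continuous and, near every solution,
$$\rho\operatorname{dist}(x,\Omega)\le\|F(x)\|^2.\tag{1.2}$$
Together these assumptions give $\rho\operatorname{dist}(x,\Omega)\le L^2\operatorname{dist}(x,\Omega)^2$, which fails near a boundary point of $\Omega$. Yet (1.2) is a meaningful condition on its own. It is metric subregularity of order two in the sense of Mordukhovich and Ouyang [10], and it allows any Hölder exponent $\nu\le1/2$. This raises the question: *how fast does the method converge under its own error bound?*

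Error bounds of higher order have mainly been applied to proximal and Newton-type methods [8, 10], and recently to regularized flows [9]. For projection-type methods, convergence without Lipschitz continuity is studied in [4], and linear convergence under an error bound of order one in [5]. The closest rates are those of Dang and Lan [3] for extragradient methods with Hölder continuous mappings, and of Yoon et al. [15] for a projection-type variant. They give a residual below $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ iterations. Combined with (1.2), this yields distance $\varepsilon$ in $O(\varepsilon^{-(1/\nu-2)})$ iterations for $\nu<1/2$. We refer to this argument, which credits each iteration with its squared step length, as the Fejér argument.

In this paper we determine the exact exponents. Under (1.2), the worst-case number of iterations has order $\varepsilon^{-\gamma}$, where $\gamma$ is as follows.

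| Line search | Fejér argument | Exact exponent |
|---|---|---|
| The rule of [6, 7], $\nu\le1/2$ | $2/\nu-2$ | $\max\{2,\ 1/\nu-1\}$ |
| Angle test, $\nu<1/2$ | $1/\nu-2$ | $1/(2\nu)-1$ |

The improvement comes from the depth of the separating hyperplane, which an error bound of order $q>1$ bounds from below even when $F$ is not a gradient. For the angle test we find the exact exponent for every $q\ge1$ and $\nu<1/q$. It is half the Fejér exponent for all such $\nu$ precisely when $q\ge2$, so the order in (1.2) is a threshold. These results concern the two algorithms below. We do not claim that they are optimal among all methods, such as methods that average their trial points [11].

## 2 Derivative-free projection methods

Write $F_k=F(x_k)$. The exponent $a$ below equals $1$ in Algorithm 2.1 and $0$ in Algorithm 2.2.

**Algorithm 2.1** (Liu and Du [7]; $a=1$)

Step 0: Choose $x_0$, $\sigma,\beta\in(0,1)$ and $t\ge0$. Put $d_0=-F_0$ and $k=0$.

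Step 1: Stop if $F_k=0$. Otherwise let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ for which $z_k=x_k+\alpha_kd_k$ satisfies
$$-F(z_k)^{\mathrm T}d_k\ge\sigma\|F(z_k)\|\,\|d_k\|\,\|z_k-x_k\|^a.\tag{2.1}$$

Step 2: Stop if $F(z_k)=0$. Otherwise put
$$n_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad s_k=n_k^{\mathrm T}(x_k-z_k),\qquad x_{k+1}=x_k-s_kn_k.$$

Step 3: With $y_k=F_{k+1}-F_k$ and $W_k=\|d_k\|^2+\max\{0,d_k^{\mathrm T}y_k\}$, put
$$d_{k+1}=-F_{k+1}+\Big(\frac{F_{k+1}^{\mathrm T}y_k}{W_k}-t\frac{\|y_k\|^2F_{k+1}^{\mathrm T}d_k}{W_k^2}\Big)d_k-\frac{F_{k+1}^{\mathrm T}d_k}{W_k}(d_k+y_k).\tag{2.2}$$
Increase $k$ by one and return to Step 1.

**Algorithm 2.2** ($a=0$) Use the same steps, but reset $d_{k+1}=-F_{k+1}$ whenever $-F_{k+1}^{\mathrm T}d_{k+1}<\sqrt\sigma\,\|F_{k+1}\|\,\|d_{k+1}\|$.

For $a=0$, condition (2.1) is an angle test, similar to the relative error criterion of [12].

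**Note 2.1** The definitions of $y_k$ and $t_k$ printed in [7] contain sign misprints. We use the forms required by (2.6) and (3.8) of that paper, so that $W_k$ is its $d_k^{\mathrm T}\omega_k$. We also read $F_k$ in its condition (4.1) as $F(x)$.

**Lemma 2.1** *Both algorithms satisfy $F_k^{\mathrm T}d_k\le-\|F_k\|^2$, and hence $\|d_k\|\ge\|F_k\|$. If $Y_k:=\|y_k\|/\|d_k\|\le1$, then the vector (2.2) satisfies*
$$\|d_{k+1}+2F_{k+1}\|\le\operatorname{dist}(F_{k+1},\mathbb Rd_k)+(3+t)Y_k\|F_{k+1}\|.\tag{2.3}$$

*Proof* The first claim is [7, Theorem 2.1]. It follows from
$$F_{k+1}^{\mathrm T}d_{k+1}=-\|F_{k+1}\|^2-\Big(1+\frac{t\|y_k\|^2}{W_k}\Big)\frac{(F_{k+1}^{\mathrm T}d_k)^2}{W_k}.$$
Let $\Pi$ be the orthogonal projection onto $\mathbb Rd_k$. Since $\|d_k\|^2\le W_k\le(1+Y_k)\|d_k\|^2$, formula (2.2) gives
$$\|d_{k+1}+F_{k+1}+\Pi F_{k+1}\|\le(3Y_k+tY_k^2)\|F_{k+1}\|.$$
This implies (2.3). □

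By continuity, the line search terminates in both algorithms. Put $\delta_k=\|z_k-x_k\|$ and $r_k=\operatorname{dist}(x_k,\Omega)$. Then
$$\sigma\delta_k^{1+a}\le s_k\le\delta_k,\tag{2.4}$$
and for every $p\in\Omega$,
$$\|x_{k+1}-p\|^2=\|x_k-p\|^2-s_k^2-2s_k\,n_k^{\mathrm T}(z_k-p).\tag{2.5}$$
Monotonicity gives $n_k^{\mathrm T}(z_k-p)\ge0$, so $\|x_k-p\|$ and $r_k$ are nonincreasing. The Fejér argument discards the last term of (2.5).

## 3 Convergence rates

Let $r_0>0$, and let $\mathcal B$ be the closed ball with center $x_0$ and radius $R\ge4r_0/\beta$. For $q\ge1$ and $0<\nu\le1/q$ we assume:

(H$_\nu$) $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\mathcal B$.

(G$_q$) $\rho\operatorname{dist}(x,\Omega)\le\|F(x)\|^q$ for all $x\in\mathcal B$.

The restriction $q\nu\le1$ is necessary, by the argument following (1.2). If the error bound holds near every solution, compactness gives (G$_q$) for some $\rho>0$. In this section, $c,C>0$ depend only on $L,\rho,R,q,\nu,\sigma,\beta,t$. For $q>1$ we write $q'=q/(q-1)$.

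Without Lipschitz continuity, the ratio $\|d_k\|/\|F_k\|$ has no evident bound. The next lemma avoids the need for one.

**Lemma 3.1** *Assume (H$_\nu$). There is a constant $C_1$ such that, of any two consecutive iterations, at least one satisfies*
$$\delta_k>r_k/2\quad\text{or}\quad\|F_k\|\le C_1\delta_k^\nu.\tag{3.1}$$

*Proof* Put $\kappa=1/(6+t)$ if $a=1$, and $\kappa=\sqrt\sigma$ if $a=0$. We first prove (3.1) when
$$-F_k^{\mathrm T}d_k\ge\kappa\|F_k\|\,\|d_k\|.\tag{3.2}$$
We may suppose $\delta_k\le r_k/2$. If $\alpha_k=1$, then $\|F_k\|\le\delta_k\le R^{1-\nu}\delta_k^\nu$.

Otherwise the trial point $z'$ at distance $\delta'=\delta_k/\beta$ from $x_k$ was rejected. It lies in $\mathcal B$, because $\|x_k-x_0\|\le2r_0$. Hence
$$\kappa\|F_k\|-L\delta'^{\,\nu}<\sigma\delta'^{\,a}\|F(z')\|.$$
For $a=1$, the right side is at most $C\delta'^{\,\nu}$, since $\|F\|\le L(2R)^\nu$ on $\mathcal B$. For $a=0$, it is at most $\sigma\|F_k\|+L\delta'^{\,\nu}$, and $\sigma<\kappa$. In both cases (3.1) follows. We choose $C_1\ge L$.

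Algorithm 2.2 always satisfies (3.2). If (3.1) fails at iteration $k$ of Algorithm 2.1, then
$$\|y_k\|\le L\delta_k^\nu\le\|F_k\|\le\|d_k\|.$$
Lemma 2.1 gives $\|d_{k+1}\|\le(6+t)\|F_{k+1}\|$, so (3.2) holds at iteration $k+1$. □

We next bound the last term of (2.5). Applying an error bound at a resolvent point is a device from proximal point theory [8]; see also [9].

**Lemma 3.2** *Let $q>1$, $D=\operatorname{dist}(z,\Omega)>0$ and $u=\|F(z)\|$. Suppose that the inequality in (G$_q$) holds on the closed ball of radius $D$ about $z$. Then there is $p\in\Omega$ such that $\|p-p'\|\le\|z-p'\|$ for all $p'\in\Omega$, and*
$$\frac{F(z)^{\mathrm T}(z-p)}{u}\ge\frac14\Big(\frac\rho4\Big)^{1/(q-1)}\Big(\frac Du\Big)^{q'}.\tag{3.3}$$

*Proof* Define $\tau$ by $\tau^{q-1}=\rho D/(4u)$. Since $\rho D\le u^q$, we have $\tau\le u$. Put $\lambda=D/\tau$. By Minty's theorem there is $\bar z$ with $\bar z+\lambda v=z$, where $v=F(\bar z)$. Monotonicity gives
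$$\|\bar z-p'\|^2+\lambda^2\|v\|^2\le\|z-p'\|^2\qquad(p'\in\Omega).$$
Thus $\lambda\|v\|\le D$, that is, $\|v\|\le\tau$. The point $p=P\bar z$ has the first required property, because $P$ is nonexpansive. By the error bound,
$$\|\bar z-p\|\le\frac{\tau^q}{\rho}=\frac{D\tau}{4u}\le\frac D4.$$
It follows that $\lambda\|v\|\ge3D/4$. Using monotonicity once more,
$$F(z)^{\mathrm T}(z-p)\ge v^{\mathrm T}(z-\bar z)-u\|\bar z-p\|\ge\frac9{16}D\tau-\frac14D\tau\ge\frac14D\tau.$$
This is (3.3). □

Let $N(\varepsilon)$ be the first index $k$ at which $r_k\le\varepsilon$ or the algorithm stops. Define
$$\gamma_1=\max\Big\{2,\ \frac2{q\nu}-1\Big\},\qquad \gamma_0=(1-q\nu)\max\Big\{\frac1{q\nu},\ \frac2{q-1+q\nu}\Big\}.$$

**Theorem 3.1** *Assume (H$_\nu$) and (G$_q$), with $q\ge3/2$ for Algorithm 2.1 and $q\ge1$ for Algorithm 2.2. For $0<\varepsilon<r_0$,*
$$N(\varepsilon)\le C(1+\dim\Omega)\cdot\begin{cases}\varepsilon^{-\gamma_a},&\gamma_a>0,\\ \log(2r_0/\varepsilon),&\gamma_a=0.\end{cases}$$
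*If the algorithm does not stop, then $x_k$ converges to some $x^*\in\Omega$. The rate is $\|x_k-x^*\|=O(k^{-1/\gamma_a})$ if $\gamma_a>0$, and R-linear if $\gamma_a=0$.*

*Proof* Fix $j$, and put $r=r_j$ and $\mu=1+\dim\Omega$. We count the iterations $k\ge j$ with $r_k>r/2$.

Let $K=\{p\in\Omega:\|p-Px_j\|\le2r\}$, and let $\bar p$ be the centroid of $K$ in its affine hull. The Minkowski–Radon inequality [2] says that $\bar p-(K-\bar p)/m\subset K$ when $m=\dim K\ge1$. Consequently, every nonnegative affine function $\ell$ on $K$ satisfies
$$\ell(\bar p)\ge\mu^{-1}\max_K\ell.\tag{3.4}$$

Put $\Delta_k=\|x_k-\bar p\|^2-\|x_{k+1}-\bar p\|^2\ge0$. We claim that every iteration being counted that satisfies (3.1) has
$$\Delta_k\ge c\mu^{-1}r^{2+\gamma_a}.\tag{3.5}$$

If $\delta_k>r_k/2$, then (2.4) and (2.5) give $\Delta_k\ge cr^{2+2a}$. This suffices, since $\gamma_a\ge2a$ and $r\le R$.

Now let $\delta_k\le r_k/2$ and $\|F_k\|\le C_1\delta_k^\nu$. The two assumptions give
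$$\delta_k\ge cr^{1/(q\nu)},\qquad\|F(z_k)\|\le C\delta_k^\nu,\qquad\operatorname{dist}(z_k,\Omega)\ge r/4.\tag{3.6}$$
If $q=1$, then $a=0$ and $\Delta_k\ge s_k^2\ge cr^{2/\nu}=cr^{2+\gamma_0}$.

If $q>1$, apply Lemma 3.2 at $z_k$. The required ball lies within $4r_0$ of $x_0$. The resulting point $p$ belongs to $K$, because $\|z_k-Px_j\|\le3r/2$. Apply (3.4) to $\ell(p)=n_k^{\mathrm T}(z_k-p)$. With (2.4), (2.5) and (3.6), we obtain
$$\Delta_k\ge\frac c\mu\Big(\delta_k^{2+2a}+r^{q'}\delta_k^{1+a-\nu q'}\Big).\tag{3.7}$$
There are two cases.

*Case 1: $\nu q'\le1+a$.* This always holds when $a=1$ and $q\ge3/2$. By (3.6) and $q'-q'/q=1$, the second term in the parentheses is at least $cr^{1+(1+a)/(q\nu)}$. This proves (3.5).

*Case 2: $a=0$ and $\nu q'>1$.* Put $\delta_*=r^{q/(q-1+q\nu)}$. If $\delta_k\ge\delta_*$, the first term in the parentheses is at least $\delta_*^2$. Otherwise the second is at least $r^{q'}\delta_*^{1-\nu q'}=\delta_*^2$. Since $\delta_*^2=r^{2+\gamma_0}$, this also proves (3.5).

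Finally, $\sum_{k\ge j}\Delta_k\le\|x_j-\bar p\|^2\le9r^2$. By Lemma 3.1 and (3.5), the distance halves, or the algorithm stops, within $C\mu r^{-\gamma_a}$ iterations. Summing over successive halvings gives the bound on $N(\varepsilon)$. The remaining claims follow from $\|x_l-x_k\|\le2r_k$ for $l\ge k$. □

## 4 Sharpness of the rates

**Theorem 4.1** *Fix $\sigma,\beta,t,q,\nu$ as in Theorem 3.1, with $\gamma_a>0$. There are $L,\rho,c>0$ with the following property. For every sufficiently small $\varepsilon$, some continuous monotone $F$ and some $x_0$ satisfy (H$_\nu$) and (G$_q$) with these $L,\rho$ and $R=1\ge4r_0/\beta$, and*
$$N(\varepsilon)\ge c\,\varepsilon^{-\gamma_a}.$$
*For Algorithm 2.1, $F$ can be the gradient of a convex function on $\mathbb R^2$ with a unique minimizer. For Algorithm 2.2, one can take $n=3$ and $\dim\Omega=1$.*

The proof uses three problems. Their zigzagging is related to the classical jamming of steepest descent near a kink [14].

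Throughout, $r=2\varepsilon$ and $\ell=(1-\beta)/10$. Constants are independent of $r$, and $o(\cdot)$ refers to $r\to0$, uniformly in $k$. Points are written $x=(\xi,w)$, and every starting point has $r_0=O(r)$. We use the following consequence of monotonicity: *if a trial point $z'$ has $F(z')^{\mathrm T}d_k>0$, then it and all longer trials are rejected.*

**Lemma 4.1** *Let $\varphi:\mathbb R\to\mathbb R$ be bounded, nondecreasing and $1/q$-Hölder. Suppose its zero set $Z\subset[-1,1]$ is nonempty and*
$$|\varphi(\zeta)|\ge c\min\{1,\operatorname{dist}(\zeta,Z)^{1/q}\}.$$
*If $0<\delta\le r$ and $cr^{1/q}\le b\le C\delta^\nu$, then*
$$\Phi[\varphi,b,\delta](\xi)=b\,\varphi(\xi/\delta)+\operatorname{sgn}(\xi)(|\xi|-3r)_+^{1/q}$$
*is nondecreasing and has zero set $\delta Z$. It satisfies (H$_\nu$) and (G$_q$) on every interval of length two, with constants independent of $r,b,\delta$.*

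*Proof* The function $\varphi$ is also $\nu$-Hölder, and $b\delta^{-\nu}\le C$. This gives (H$_\nu$). The two terms never have opposite signs. Put $D=\operatorname{dist}(\xi,\delta Z)$. The first term has modulus at least $cD^{1/q}$ when $D\le8r$, and the second does when $D>8r$. □

### Problem 4.1: $N(\varepsilon)\ge c\varepsilon^{-2}$ for Algorithm 2.1

Let $|\cdot|_*$ be the norm on $\mathbb R^2$ whose unit ball is the sum of $[-\frac12,\frac12]^2$ and the Euclidean disc of radius $\frac12$. Its gradient is Lipschitz on the unit circle. It equals $|\xi|$ when $|w|\le|\xi|/2$, and $|w|$ when $|\xi|\le|w|/2$. Put
$$g=2r,\qquad\phi(x)=\frac{|x|_*+g\xi}{1+g},\qquad\Lambda=1+\frac2{1-\beta}.$$

Let $\chi(\tau)$ equal $\frac12(2\tau)^{1/q}$ on $[0,\frac12]$, $\tau$ on $[\frac12,1]$, $1$ on $[1,\Lambda]$, and $(\tau/\Lambda)^{1/q}$ beyond $\Lambda$. Choose a power $\alpha$ of $\beta$ comparable to $r^{1-1/q}$, and define
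$$F(x)=\frac r{2\alpha}\,\chi\big(\phi(x)/r\big)\nabla\phi(x),\qquad F(0)=0.$$
This is the gradient of a convex function. We have $c\|x\|^{1/q}\le\|F(x)\|\le C\|x\|^{1/q}$, and $\|F'(x)\|\le C\|x\|^{1/q-1}$ almost everywhere. Hence $F$ is $1/q$-Hölder and satisfies both assumptions, with $\Omega=\{0\}$.

*The first iteration.* Put $x_1=(r,w_1)$, where $w_1=rg/(2+2g^2)$. Choose $\lambda=\beta^mr/(2\alpha)$, with $m\ge1$, such that $2r\le\lambda(1/\beta-1)\le2r/\beta$. Start at $x_0=(r+\lambda,w_1)$.

The trial with step $\beta^{m-1}$ has $\xi\le-r$ and is rejected. The trial with step $\beta^m$ is $x_1$, where $F(x_1)=F_0$, and is accepted. The projection gives $x_1$, and (2.3) gives $d_1=-2F_1$.

*Later iterations.* Suppose that $k\ge1$ and
$$\tfrac34r\le\xi_k\le r,\qquad d_k=-2(1+\eta_k)F_k,\qquad|\eta_k|\le(3+t)g^2,\qquad\big||w_k|-h_k/2\big|\le rg/8,\tag{4.1}$$
where $h_k=(1+\eta_k)\xi_kg/(1+g^2)$. These conditions hold for $k=1$. For small $r$ they give $h_k\ge rg/2$ and $rg/8\le|w_k|<h_k$.

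Here $F_k=(\xi_k/(2\alpha),0)$, so the trial with step $\alpha$ is $z=(-\eta_k\xi_k,w_k)$. Since $|\eta_k|\xi_k\le|w_k|/2$, the vector $F(z)$ is a positive multiple of $(g,\operatorname{sgn}w_k)$. The trial is accepted, because
$$g/\sqrt{1+g^2}\ge\sigma(1+\eta_k)\xi_k.$$
The preceding trial has $\xi\le-cr$, where $F$ is a negative multiple of $(1,0)$, and is rejected. Therefore
$$\xi_{k+1}=\xi_k-gh_k,\qquad|w_{k+1}|=h_k-|w_k|,\qquad Y_k=\frac{g^2}{2+2g^2}.$$

All vectors in (2.2) are parallel to $(1,0)$, so (2.3) gives the required bound on $\eta_{k+1}$. Moreover, $\xi_k-\xi_{k+1}\le Crg^2$ and $|h_{k+1}-h_k|\le Crg^3$. Thus $\big||w_k|-h_k/2\big|$, which is initially zero, grows by at most $Crg^3$ per iteration. It follows that (4.1) persists for $cg^{-2}$ iterations, during which $r_k\ge3r/4>\varepsilon$.

### Problem 4.2: $N(\varepsilon)\ge c\varepsilon^{1-2/(q\nu)}$ for Algorithm 2.1, when $q\nu<1$

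Put $\delta=r^{1/(q\nu)}=o(r)$. Choose $b$ comparable to $r^{1/q}$ such that $\alpha=\delta/(2b)$ is a power of $\beta$. Choose $h\in[2\delta,4\delta)$ such that $\ell/h$ is a power of $2$. The function
$$\Theta(v)=-\frac{v(1+v)}{1+v^2}$$
maps $[-1,-\frac12]$ onto $[0,\frac15]$ with positive derivative. Write $\Theta^{-1}$ for the inverse of this branch. Fix $v_+\in(0,1)$ with $\Theta(v_+)=-3\ell$.

Define a continuous nondecreasing function $\varphi$ as follows:

- $\varphi=-2$ on $(-\infty,-2\ell]$, and $\varphi$ is affine on $[-2\ell,-\ell]$.
- $\varphi(\zeta)=\Theta^{-1}(\max\{\zeta,h\})$ on $[-\ell,\ell]$.
- On $[\ell,\infty)$, $\varphi$ is a fixed $1/q$-Hölder function with $\varphi(2\ell)=v_+$ and $\varphi=1$ on $[3\ell,\infty)$. It has a single zero $\zeta_*$, near which $|\varphi(\zeta)|=|\zeta-\zeta_*|^{1/q}$.

Let $\chi(\zeta)=\operatorname{sgn}(\zeta)\min\{1,|\zeta|^{1/q}\}$, and put
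$$F(\xi,w)=\big(\Phi[\varphi,b,\delta](\xi),\ \Phi[\chi,b,r](w)\big).$$
This is the gradient of a separable convex function with a unique minimizer, at which $w=0$. Lemma 4.1 gives both assumptions, uniformly in $h$. On $[3\ell\delta,3r]\times[r,3r]$ we have $F=(b,b)$.

*The first iteration.* Put $x_1=((1-\ell)\delta,2r)$ and $x_0=x_1+(\lambda,\lambda)$, where $\lambda=\beta^mb$ and $2\delta\le\lambda(1/\beta-1)\le2\delta/\beta$. The trial with step $\beta^{m-1}$ has $\xi\le-\delta$ and is rejected. The next trial is $x_1$ and is accepted, and the projection gives $x_1$. By (2.3), $d_k=-2(b,b)$ for $k\ge1$, as long as the iterates remain in the above rectangle.

*Later iterations.* Write $\zeta_k=\xi_k/\delta-1$, and suppose $\zeta_k\in[-\ell,2\ell]$ and $r+\delta\le w_k\le2r$. The trial with step $\alpha/\beta$ has
$$\xi/\delta=\zeta_k+1-1/\beta<-2\ell.$$
There the first component of $F$ is $-2b$ and the second is at most $b$, so this trial is rejected.

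At the trial with step $\alpha$ we have $F=b(v,1)$, where $v=\varphi(\zeta_k)\in(-1,1)$. Since $\Theta(v)\le(1+v)/2$ on $[-1,0]$, we have $1+v\ge2h$. The cosine in (2.1) is therefore at least $(1+v)/2\ge2\delta>\sigma\sqrt2\,\delta$, and the trial is accepted. The projection gives
$$\zeta_{k+1}=\zeta_k+\Theta(v),\qquad w_{k+1}=w_k-\delta\,\frac{1+v}{1+v^2}.$$
Starting from $\zeta_1=-\ell$, the sequence $\zeta_k$ repeats the cycle
$$-\ell,\ -\ell+h,\ \dots,\ 0,\ h,\ 2h,\ 4h,\ \dots,\ \ell,\ 2\ell.$$

One cycle takes at least $\ell/h\ge\ell/(4\delta)$ iterations. In each of its steps except the last, $v\le-1/2$, so $w$ decreases by at most $2\delta\Theta(v)$. These decreases total at most $6\ell\delta$. The last step decreases $w$ by at most $2\delta$. Hence $w$ loses at most $3\delta$ per cycle, and at least $\lfloor r/(4\delta)\rfloor$ cycles are completed with $r_k\ge r$. Thus
$$N(\varepsilon)\ge cr/\delta^2=cr^{1-2/(q\nu)}.$$

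### Problem 4.3: $N(\varepsilon)\ge c\varepsilon^{-\gamma_0}$ for Algorithm 2.2, when $q\nu<1$

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $r^{1/q}\le b=o(r^\nu)$. Put $\varrho=(r/b)^{q'}\le r$ if $q>1$, and $\varrho=0$ if $q=1$.

Let $\omega$ be the continuous function equal to $1$ on $[0,4]$, affine on $[4,5]$, and zero beyond $5$. Define
$$J(w)=i\,\omega(|w|)w+20\min\{(|w|-3)_+,2\}\frac w{|w|}.$$
This mapping is bounded and Lipschitz, and $|J(w)|\ge\min\{|w|,4\}$. It is also monotone. Indeed, on $4<|w|<5$ the Jacobian of the radial term is at least $5I$, while the symmetric part of the Jacobian of the first term has norm at most $5$. Elsewhere the first term is locally skew-linear and the second is monotone.

Put
$$S(w)=bJ(w/r)+\Big(\min\{|w|,\varrho\}^{1/q}+(|w|-3r)_+^{1/q}\Big)\frac w{|w|},\qquad S(0)=0.$$
Then $S$ is monotone. It is uniformly $\nu$-Hölder on balls of radius one, because $b\le r^\nu$. Also $|S(w)|\ge c|w|^{1/q}$: the second term gives this for $|w|\le\varrho$ and for $|w|\ge6r$, and the first gives it in between, where $b|w|/r\ge|w|^{1/q}$. On the annulus $r\le|w|\le3r$,
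$$S(w)=\frac br\Big(iw+\varrho\frac w{|w|}\Big),\qquad b\le|S(w)|\le\sqrt{10}\,b,\tag{4.2}$$
and $S$ is $Cb/r$-Lipschitz there.

Choose $A>0$ with $(1+A^2)^{-1/2}>\sigma$. Choose a power $\alpha$ of $\beta$ such that $\delta=2Ab\alpha$ is comparable to $b^{1/\nu}$. Then $\delta=o(r)$. Fix $\varphi$ as in Lemma 4.1 with zero set $[-\ell,\ell]$, equal to $A$ on $[2\ell,\infty)$ and to $-11/A$ on $(-\infty,-2\ell]$. The mapping
$$F(\xi,w)=\big(\Phi[\varphi,b,\delta](\xi),\,S(w)\big)$$
satisfies both assumptions, with $\Omega=[-\ell\delta,\ell\delta]\times\{0\}$.

*The first iteration.* Start at $x_0=(\delta+\lambda,5r/2)$, where $\lambda=Ab\beta^m$ and $2\delta\le\lambda(1/\beta-1)\le2\delta/\beta$. The trial with step $\beta^{m-1}$ has $\xi\le-\delta$, and there
$$F^{\mathrm T}F_0\le-11b^2+10b^2+o(b^2)<0.$$
It is rejected. At the next trial $F=F_0+o(b)$, so that trial is accepted and $x_1=z_0+o(\delta)$. Thus $\xi_1=\delta+o(\delta)$ and $|w_1|=5r/2+o(r)$. Put $e_k=\|d_k+2F_k\|$. By (2.3), $e_1\le Cb\delta/r$.

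*Later iterations.* Suppose $\xi_k=\xi_1$, $3r/2\le|w_k|\le|w_1|$ and $e_k=o(b)$. The trial with step $\alpha/\beta$ has $\xi<-2\ell\delta$ and is rejected by the same calculation. The trial with step $\alpha$ has $\xi=o(\delta)$, so there $F=(0,S(w_k)+o(b))$. Its cosine in (2.1) is at least $(1+A^2)^{-1/2}-o(1)$, and it is accepted.

Consequently $\xi_{k+1}=\xi_k$, $s_k\le C\delta$ and $\|y_k\|\le Cb\delta/r$. Since $\operatorname{dist}(F_{k+1},\mathbb Rd_k)\le\|y_k\|+e_k/2$, inequality (2.3) gives
$$e_{k+1}\le e_k/2+Cb\delta/r.$$
Thus $e_k=O(b\delta/r)$ throughout, and the direction is never reset.

By (4.2), $0\le n_k^{\mathrm T}z_k\le\varrho$. Applying (2.5) with $p=0$ gives
$$0\le|w_k|^2-|w_{k+1}|^2\le C(\delta^2+\delta\varrho).$$
Since $r_k\ge|w_k|$, we conclude that
$$N(\varepsilon)\ge\frac{cr^2}{\delta^2+\delta\varrho}.$$

The choice $b=r^{1/q}$ gives $N(\varepsilon)\ge cr^{-(1-q\nu)/(q\nu)}$. The choice $b=r^{q\nu/(q-1+q\nu)}$ is also admissible. It has $\varrho\le C\delta$ and gives $N(\varepsilon)\ge cr^{-2(1-q\nu)/(q-1+q\nu)}$.

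*Proof of Theorem 4.1* For Algorithm 2.1, use Problem 4.1 when $q\nu\ge2/3$ and Problem 4.2 when $q\nu<2/3$. For Algorithm 2.2, use Problem 4.3 with the choice of $b$ that gives the larger exponent. □

**Note 4.1** The Fejér argument gives the exponent $2/(q\nu)-2$ for Algorithm 2.2. For $q=1$ this equals $\gamma_0$, so that argument is sharp. For $q\ge2$ it equals $2\gamma_0$ for every $\nu<1/q$. For $1<q<2$ and $q-1<q\nu<1$, the exact exponent lies strictly between the Fejér exponent and half of it.

**Note 4.2** The lower bounds are worst-case statements over a class with fixed constants, and the mapping depends on $\varepsilon$. Like Theorem 4.1 of [7], they concern the iterates $x_k$; in Problem 4.1 the trial points $z_k$ are much closer to the solution. We have not determined the exponent of Algorithm 2.1 for $q<3/2$, nor whether the factor $1+\dim\Omega$ can be removed.
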